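# Logistic Regression and Classification with One-Sided Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider logistic regression with $n$ Gaussian samples in $\mathbb{R}^p$ and adversarially added outliers. Feng, Xu, Mannor and Yan reported that outliers labeled against the true classifier were the most adversarial in their experiments. We ask whether such outliers are intrinsically hard, and show that below a sharp threshold they force no bias at all, whatever their covariates. More generally, if $\lambda_+n$ outliers agree with the true classifier and $\lambda_-n$ oppose it, the minimax error is of order $\min(\lambda_+,\lambda_-)+\sqrt{p/n}$ below the same threshold on $\lambda_-$. We give a polynomial-time algorithm, called SlabLR, that attains this rate without knowing which kind is rarer. A statistical query bound indicates that its two additional conditions are needed when $n=O(p)$. The results extend to binary classification with noise, and fail without noise.

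## 1 Introduction

Logistic regression (LR) models a label $y\in\{-1,+1\}$ through a linear measurement $\langle\beta^*,x\rangle$ of a covariate $x\in\mathbb{R}^p$. When an adversary adds $\lambda n$ arbitrary samples to $n$ authentic ones, every estimator of $\beta^*$ can be forced to err by order $\lambda$, however large $n$ is. Work on robust LR has aimed at reaching this floor efficiently.

Feng, Xu, Mannor and Yan [1] introduced the estimator RoLR for this problem. They tested it on outliers labeled $y=\operatorname{sign}\langle-\beta^*,x\rangle$, which they found to be the most adversarial choice. This raises a question about the problem itself. *How much error can an adversary force if its covariates are arbitrary but its labels always oppose the true classifier?*

A simple example suggests that the answer may be small. Suppose we hold an estimate $w$ within distance $r$ of $\beta^*$, and look only at samples with $y\langle w,x\rangle\in[1,2]$. Because the authentic labels are noisy, this slab still carries information about $\beta^*-w$. An opposing outlier has $y\langle\beta^*,x\rangle<0$, so it can enter the slab only by lying at distance at least $1/r$ along $\beta^*-w$. As the estimate improves, the outliers become easier to remove. The same holds, in the slab $[-2,-1]$, for outliers that always agree with the true classifier.

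We turn this observation into an algorithm, SlabLR, whose bias is governed by the **smaller** of the two kinds of outliers. For the standard logistic model, opposing outliers then have an all-or-nothing effect. Below $\lambda^*\approx0.35$, SlabLR attains the outlier-free rate $\sqrt{p/n}$. Above $\lambda^*$, no estimator asymptotically beats the zero vector. If all outliers agree with the true classifier, any number of them can be tolerated. All proofs are in the supplementary material.

## 2 Related Works

Efficient estimators for corrupted LR achieve error $O(\sqrt\lambda)$ [2, 3], or $\lambda$ up to logarithmic factors under Gaussian design [4]. For noiseless Gaussian halfspaces, localization gives $O(\lambda)$ [5], and Klivans *et al.* [6] recently reached the optimal leading constant under nasty noise. Several of these results also allow authentic samples to be deleted. Their bounds depend on the total contamination and do not vanish as $n\to\infty$.

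RoLR maximizes the sum of the $n$ smallest values of $y_i\langle\beta,x_i\rangle$ over the unit ball. It is itself vulnerable to opposing outliers. Take $x\sim\mathcal N(0,I_p)$, $n\ge p$, and a norm threshold that keeps the authentic samples. Place the outliers at $yx=-\frac12\sqrt p\,\beta^*$. The optimal value is nonnegative, so the sum of all margins at the optimum is nonnegative. This forces $\langle\hat\beta,\beta^*\rangle\le O(1/(\lambda\sqrt p))$. The dimension-free bound stated in [1] therefore fails in this scaling, and we do not use it.

Consistency under restricted contamination is known for location problems: with an outlier-free central interval [7], with one-sided shifts [8], and with mean shifts [9]. For linear regression with clean covariates, the bias decays only logarithmically, and statistical query bounds indicate that even this decay is computationally hard to obtain [10]. Adversaries that add correctly labeled points are studied in [11] for noiseless labels. Adversaries that correct noisy labels are studied in [12] for prediction error. We know of no earlier consistent estimator for LR under a constant fraction of mislabeled outliers with arbitrary covariates.

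We borrow several tools. Filtering along many directions and searching the remaining low-dimensional subspace comes from [13, 14]. Scores based on the Ky Fan norm appear in [15], and localization to a slab in [5]. Our initialization adapts the online gradient approach of [12], the growth of subspaces by conditional moments in [16], and minimum-distance selection [17]. The lower bounds follow the two-point method of [18] and the moment-matching method of [19].

## 3 Robust Logistic Regression

### 3.1 Problem Setup

Let $p\ge2$ and $\beta^*\in S^{p-1}$. The $n$ authentic samples are i.i.d. with

$$x\sim\mathcal N(0,I_p),\qquad \mathbb E[y\mid x]=\theta(\langle\beta^*,x\rangle).\tag{1}$$

**Definition 1** (Regular link). *A link $\theta:\mathbb R\to[-1,1]$ is regular if it is odd and twice continuously differentiable, $\theta'>0$, and $\theta',\theta''$ are bounded.*

Links are regular unless stated otherwise, and $g$ denotes a standard normal variable. The LR model of [1], with signal scale $\sigma_x>0$ and noise level $\sigma_e\ge0$, has the regular link $\theta(t)=\mathbb E\tanh((\sigma_xt+\sigma_eg)/2)$. Two constants of the link will matter:

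$$\eta=\mathbb E\,g\theta(g)=\mathbb E\,y\langle\beta^*,x\rangle<0.8,\qquad \lambda^*=\mathbb E|\theta(g)|.$$

An adversary who knows $\beta^*$ and sees the samples adds $\lambda n$ outliers. The learner receives the shuffled data and knows $n$ and $\theta$.

We work with $z=yx$ and call $\langle\beta^*,z\rangle$ its *margin*. Under parameter $\beta$, the law $P_\beta$ of an authentic $z$ has density $1+\theta(\langle\beta,z\rangle)$ relative to $\mathcal N(0,I_p)$, and $y$ is a fair coin independent of $z$. In particular, even functions of $z$ have their Gaussian expectations. We write $P=P_{\beta^*}$, and $P_n$ for the empirical law of the authentic samples. For a measure $\nu$, we write $\nu[f]$ for the integral of $f$ and $|\nu|$ for the total mass.

**Definition 2** (Agreeing and opposing outliers). *An outlier is agreeing if its margin is nonnegative, and opposing otherwise. Their numbers are $\lambda_+n$ and $\lambda_-n$. For a fixed integer $L\ge1$, let*

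$$m=\min_J\ \frac1n\,\#\{\text{outliers with margin in }J\},$$

*where $J$ ranges over the open subintervals of $[-L,L]$ of length $1/L$.*

Note that $m\le\min(\lambda_+,\lambda_-)$. Let $\mathcal M_k=\{M:0\preceq M\preceq I_p/k,\ \operatorname{tr}M\le1\}$. The next lemma is all that we need from the authentic samples.

**Lemma 1** (Concentration). *There are absolute constants $c,C>0$ such that, if $\ell\ge1$ and $\delta:=\sqrt{(p+\ell)/n}\le c$, the following hold with probability at least $1-e^{-\ell}$.*

*(a) For every integer $k\ge1$, every $M\in\mathcal M_k$ and every set $S$ of $\rho n\ge1$ authentic samples,*
$$\Big(\frac1n\sum_{i\in S}z_i^\top Mz_i\Big)^{1/2}\le\sqrt\rho+C\delta+2\sqrt{\rho\log(e/\rho)/k}.$$

*(b) For every intersection $A$ of at most four affine halfspaces, every unit $u$ and every $j\in\{0,1,2\}$, we have $|(P_n-P)[1_A\langle u,z\rangle^j]|\le C\delta$.*

### 3.2 SlabLR Algorithm

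RoLR discards samples of large Euclidean norm. SlabLR instead learns the norm, separately in each slab, by a concave program.

**Filter$(w,W,k,B)$.** Here $w$ is a unit vector or zero, $W$ is an interval, and $B\in(1,3]$. Put $\tilde z=z-\langle w,z\rangle w$. Let $\chi$ equal $1$ on $[0,(1+B)/2]$, vanish on $[B,\infty)$, and be linear in between. Solve

$$\max_{M\in\mathcal M_k}\ \sum_{i:\,\langle w,z_i\rangle\in W}\ \int_0^{\tilde z_i^\top M\tilde z_i}\chi(s)\,ds.\tag{2}$$

With $M$ a maximizer, return

$$\nu=\frac1n\sum_{i:\,\langle w,z_i\rangle\in W}\chi(\tilde z_i^\top M\tilde z_i)\,\mathrm{Dirac}_{z_i},\qquad G=\nu[\tilde z\tilde z^\top].$$

Also return the span $V$ of the top $k$ eigenvectors of $G$, omitting any with eigenvalue zero.

The main step finds the least contaminated slab and estimates $\beta^*-w$ inside it.

**Refine$(w,r)$.** Divide $[-L,L]$ into intervals $W$ of length $1/(4L)$. Put $a_W=\mathbb E[1_W(g)(1+\theta(g))]$ and $d_W=\mathbb E[1_W(g)\theta'(g)]$.

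1. Run Filter$(w,W,k,3)$ for each $W$, with $k=\lceil C_0\log(1/r)\rceil$. Keep the $W$ minimizing $|\nu|-a_W$.
2. Let $b_1$ be the projection of $\nu[\tilde z]/d_W$ onto $V^\perp$.
3. By linear programming, find $b_2\in V$ minimizing $\max_u\big|\sqrt{2/\pi}\,d_W\langle u,b_2\rangle-\nu[\operatorname{sign}\langle u,z\rangle]\big|$. Here $u$ ranges over a $1/2$-net of the unit sphere of $V$.
4. Return $w+b_1+b_2$, normalized.

Three further routines supply a starting point. Their parameters are fixed in the proofs.

**Ascend.** Run Filter$(0,\mathbb R,k,3)$. Starting from $0$, take projected steps in the unit ball along

$$F(w)=\nu\big[(1-\operatorname{sign}\langle w,z\rangle)z\big]+\sqrt{2/\pi}\;w/\|w\|,$$

where $F(0)=\nu[z]$. Return the normalized average of the iterates.

**Expand.** After a call to Filter at $w$, put $E(w)=\operatorname{span}\{w,\nu[\tilde z]\}+V$. Start a list with a net of the unit sphere of $E(0)$, using $W=\mathbb R$. In each of a constant number of rounds, add a net of the unit sphere of $E(w)$ for every listed $w$, using $W=[T,T+1]$. Return the list.

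**Select$(\mathcal L)$.** Run Filter$(0,\mathbb R,k,3)$ and put

$$f^\pm_{w,u}(z)=\min\{1,\ K\langle w-u,z\rangle_+,\ K(\pm\langle u,z\rangle)_+\}.$$

Return the $w\in\mathcal L$ minimizing $\operatorname{score}(w)=\max_{u\in\mathcal L,\pm}(P_w-\nu)[f^\pm_{w,u}]$.

---

**Algorithm 1** SlabLR

**Input:** The contaminated samples, $n$, $\theta$, $L$, and a slack $\kappa\in(0,1)$.

**Initialization:** Let $w_0$ be the output of Ascend. If $\lambda\le1$, replace it by Select$(\{w_0\}\cup\text{Expand})$.

**For** $j=0,\dots,\lceil\log_2n\rceil$: Put $r_j=2^{-j}r_0$ and $w'=$ Refine$(w_j,r_j)$. Set $w_{j+1}=w'$ if $\|w'-w_j\|\le2r_j$, and $w_{j+1}=w_j$ otherwise.

**Output:** The last iterate $\hat\beta$.

---

The nets in Refine have size $2^{O(k)}=n^{O(1)}$, Ascend takes $O((1+\lambda)^2)$ steps, and Expand returns a list of constant size. So SlabLR runs in polynomial time. We treat the convex programs and the one- and two-dimensional Gaussian integrals as solved exactly, since inverse-polynomial accuracy suffices.

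### 3.3 Performance Guarantee for SlabLR

The following lemmas hold on the event of Lemma 1, with constants that may depend on $\theta$ and $L$. The first places no limit on the number of outliers.

**Lemma 2** (Refinement). *There are $r_0\in(0,1)$ and $C$ such that, for every unit $w$ with $\|w-\beta^*\|\le r\le r_0$, the output of Refine$(w,r)$ is within $r/4+C(m+\delta)$ of $\beta^*$.*

**Lemma 3** (Few opposing outliers). *For every $r_1>0$ there is $c_1>0$ such that, if $\lambda_-(1+\lambda)\le c_1$ and $\delta\le c_1$, then Ascend returns a vector within $r_1$ of $\beta^*$.*

**Lemma 4** (Few agreeing outliers). *For all $r_1,\kappa\in(0,1)$ there is $c_2\in(0,1/5)$ such that, if $\lambda_-\le\eta-\kappa$ and $\lambda_+,\delta\le c_2$, then Expand lists a vector within $r_1$ of $\beta^*$.*

**Lemma 5** (Selection). *For all $r_0,\kappa\in(0,1)$ there are $r_1\in(0,r_0]$ and $c_3>0$ with the following property. Suppose $\lambda\le1$, $\lambda_-\le\lambda^*-\kappa$, $\min(\lambda_+,\lambda_-)\le c_3$ and $\delta\le c_3$. If $\mathcal L$ contains a vector within $r_1$ of $\beta^*$, then Select$(\mathcal L)$ is within $r_0$ of $\beta^*$.*

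Together they give our main result.

**Theorem 1** (SlabLR for recovering the parameter). *There are $c,C>0$, depending only on $\theta,\kappa,L$, such that for every $\ell\ge1$ the following holds with probability at least $1-e^{-\ell}$. For every set of outliers with*

$$\lambda_-\le\min(\lambda^*,\eta)-\kappa\qquad\text{and}\qquad\lambda_+\lambda_-\le c,\tag{3}$$

*the output of Algorithm 1 satisfies*

$$\|\hat\beta-\beta^*\|\le C\Big(m+\sqrt{\tfrac{p+\ell}n}\Big)\le C\Big(\min(\lambda_+,\lambda_-)+\sqrt{\tfrac{p+\ell}n}\Big).$$

Condition (3) holds for completely arbitrary outliers once $\lambda$ is below a constant. The first inequality then says that outliers can cause bias only by occupying *every* band $J$ of margins.

**Remark 1.** For LR with $\sigma_x=1$ and any $\sigma_e$, we have $\lambda^*<\eta$. Indeed, $\theta'$ is maximal at $0$, being a convolution of symmetric unimodal functions. The second derivative of $\log\operatorname{sech}^2(t/2)$ is at least $-1/2$, so pairing $g$ with $-g$ gives $\theta'(t)\ge\theta'(0)e^{-t^2/4}$. Hence

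$$\lambda^*\le\theta'(0)\sqrt{2/\pi}<\theta'(0)\sqrt{2/3}\le\mathbb E\theta'(g)=\eta.$$

So under the labeling rule of [1], SlabLR has error $O(\sqrt{p/n})$ for every fixed $\lambda<\lambda^*$. When $\sigma_e=0$, numerically $\lambda^*\approx0.35$, which is $26\%$ of all samples.

## 4 Statistical and Computational Lower Bounds

We now examine the rate and the conditions in Theorem 1. Let $\mathcal R(a_+,a_-)$ be the minimax value of $\mathbb E\|\hat\beta-\beta^*\|$ against adversaries with $\lambda_+\le a_+$ and $\lambda_-\le a_-$. The zero vector shows that $\mathcal R\le1$.

**Theorem 2** (Minimax error). *(a) If $a_-\le\lambda^*-\kappa$, then for every $a_+\ge0$, up to factors depending only on $\theta$ and $\kappa$,*

$$\mathcal R(a_+,a_-)\asymp\min\big\{1,\ \min(a_+,a_-)+\sqrt{p/n}\big\}.$$

*(b) If $a_->\lambda^*$, then $\mathcal R(0,a_-)\ge1-e^{-2n(a_--\lambda^*)^2}$.*

The other two restrictions in (3) concern computation. A statistical query (SQ) algorithm submits functions with values in $[-1,1]$. It receives their means under the contaminated distribution, up to an adversarial tolerance $\tau$. This models a sample of size about $\tau^{-2}$.

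**Theorem 3** (SQ bound). *Fix $\varepsilon\in(0,1/4)$ and $\lambda_\pm$ with $\lambda_-(\lambda_++\lambda_-)>\eta^2$. Every SQ algorithm making at most $\exp(p^\varepsilon)$ queries of tolerance $p^{-3/4+2\varepsilon}$ has worst-case expected error at least $1-o(1)$ as $p\to\infty$.*

The hypothesis holds if $\lambda_->\eta$, and also if $\lambda_+\lambda_->\eta^2$ with $\lambda_-$ arbitrarily small. This is evidence that, for efficient algorithms with $n\le p^{3/2-4\varepsilon}$, the threshold $\eta$ in (3) is exact and the product condition is tight up to its constant.

**Remark 2.** Knowledge of the design is essential. If we only know that its density is within a factor $2$ of the Gaussian density, opposing outliers alone force error of order $\min(\lambda_-,1)$ (Section H). So Theorem 1 cannot extend to all sub-Gaussian designs.

## 5 Robust Binary Classification

### 5.1 Problem Setup

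The classification model of [1] is $y=\operatorname{sign}(\langle\beta^*,x\rangle+\sigma_eg)$. For $\sigma_e>0$ it has the regular link $\theta(t)=2\Phi(t/\sigma_e)-1$, where $\Phi$ is the normal distribution function. Here

$$\eta=\sqrt{\frac2{\pi(1+\sigma_e^2)}},\qquad\lambda^*=\frac2\pi\arctan\frac1{\sigma_e}.$$

### 5.2 Performance Guarantee for Robust Classification

Theorems 1–3 apply directly. At the value $\sigma_e=0.5$ simulated in [1], we have $\lambda^*\approx0.705<\eta\approx0.714$, so SlabLR again reaches the statistical threshold. For small $\sigma_e$ we have $\eta<\lambda^*$, and Theorems 2 and 3 exhibit a gap. The parameter bound also controls prediction.

**Corollary 1** (Bound on the population risk). *In the setting of Theorem 1, the misclassification probability of $\operatorname{sign}\langle\hat\beta,x\rangle$ exceeds the Bayes risk by at most $C(m^2+(p+\ell)/n)$.*

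Without noise, slabs away from the decision boundary carry no first-order information, and the conclusion changes.

**Theorem 4** (Noiseless labels). *If $\theta=\operatorname{sign}$ and $0<a_-\le1$, then $\liminf_{n\to\infty}\mathcal R(0,a_-)\ge\sin(\pi a_-/2)$.*

In this model, minimizing the number of training mistakes gives error $O(\lambda+\sqrt{p/n})$ against arbitrary outliers. Opposing outliers are therefore worst-case, up to a constant, when $\sigma_e=0$. For every $\sigma_e>0$, they force no bias below $\lambda^*$.

## 6 Conclusions

We asked whether outliers that oppose the true classifier are the hardest ones for LR. With Gaussian covariates and noisy labels they are not. Below a sharp threshold, an adversary needs both agreeing and opposing outliers to create bias, and the rarer kind determines its order. SlabLR attains this rate in polynomial time under (3). It needs the link, the design and $n$ to be known. The constants in Expand are very large, and we make no claim about practical running time.

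---

# Supplementary Material

We write $\beta$ for $\beta^*$, and $\Pi_V$ for the orthogonal projection onto $V$. Constants never depend on $p$, $n$, $\ell$ or the outliers.

## A Proof of Lemma 1

*(a)* We have $z_iz_i^\top=x_ix_i^\top$. Let $X_S$ be the Gaussian matrix with rows $x_i$, $i\in S$. The function $\sup_{M\in\mathcal M_k}\|X_SM^{1/2}\|_F$ is $k^{-1/2}$-Lipschitz in $X_S$. It is at most $\|X_S\|_{\rm op}$, whose mean is at most $\sqrt{|S|}+\sqrt p$. By Gaussian concentration, it exceeds $\sqrt{|S|}+\sqrt p+t/\sqrt k$ with probability at most $e^{-t^2/2}$.

Take $t^2/2=2|S|\log(en/|S|)+k+\ell$. A union bound over $S$ and $k$ gives (a), with failure probability at most $e^{-\ell}/2$. The case $k=1$ gives, for every unit $u$,

$$\frac1n\sum_{i\in S}\langle u,z_i\rangle^2\le C\big(\delta^2+\rho\log(e/\rho)\big).\tag{S.1}$$

*(b)* We use the following theorem of [20]. For a class of VC dimension $d$ and $a,h,q\in(0,1/2]$, suppose $n\ge Ca^{-2}h^{-1}(d\log(1/h)+\log(1/q))$. Then, with probability at least $1-q$, every set $A$ in the class satisfies $|P_nA-PA|\le a(P_nA+PA+h)$.

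Intersections of five halfspaces have VC dimension $O(p)$. Apply the theorem for each $h=2^{-i}\ge\delta/2$ with $i\ge1$, taking $q=2^{-i-1}e^{-\ell}$ and $a=C\delta\sqrt{i/h}$. For small $\delta$ we have $a\le1/2$. For each $A$, choose $h$ with $h\le\max(PA,\delta)\le2h$. With failure probability at most $e^{-\ell}/2$, this gives

$$|P_nA-PA|\le C\delta\,(PA+\delta)^{1/3}\quad\text{for all such }A.\tag{S.2}$$

This settles $j=0$. For $j=1,2$, write

$$1_A\langle u,z\rangle_+^j=\int_0^\infty jt^{j-1}\,1\{z\in A,\ \langle u,z\rangle>t\}\,dt.$$

Put $R=C'\sqrt{\log(1/\delta)}$ with $C'$ large. Since $P\{\langle u,z\rangle>t\}\le2e^{-t^2/2}$, (S.2) bounds the deviation over $t\le R$ by $C\delta(1+\delta^{1/3}R^2)=O(\delta)$.

The range $t>R$ contributes $O(\delta)$ under $P$. Under $P_n$, suppose $\rho n$ samples have $\langle u,z_i\rangle>R$. By (S.1), $\rho R^2\le C(\delta^2+\rho\log(e/\rho))$, which forces $\rho\le\delta^2$. By (S.1) again, these samples contribute $O(\delta^2\log(1/\delta))=O(\delta)$. Replacing $u$ by $-u$ handles the negative part. ∎

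## B Technical Lemma on the Filter

Fix a call to Filter. Write $\nu=\nu_0+\mu$ for its authentic and outlier parts, and abbreviate $1\{\langle w,z\rangle\in W\}$ by $1_W$. Let $v$ be the unit vector along $\beta-\langle w,\beta\rangle w$. If that vector vanishes, let $v$ be any unit vector orthogonal to $w$. Put $h=P[1_W(\langle v,z\rangle^2-1)]$, so that $|h|\le2$.

**Lemma S.1.** *There is $C_B$, depending only on $B$, such that the following hold with $\xi=C_B(\delta+e^{-k/C_B})$.*

*(a) We have $|\nu_0[f]-P[1_Wf]|\le\xi$ for $f=1_A\langle u,z\rangle^j$, where $A$ is an intersection of at most two halfspaces, $u$ is a unit vector and $j\le2$.*

*(b) We have $\|G\|\le kB|\nu|$.*

*(c) For every unit $u\perp w$,*
$$\mu[\langle u,z\rangle^2-B]+h\langle u,v\rangle^2\le|h|/k+2\xi+\|G\|\,\|\Pi_Vu\|^2.$$

*Proof.* (a) Suppose $\rho n$ authentic samples have $\tilde z^\top M\tilde z>(1+B)/2$. The compression of $M$ to $w^\perp$ lies in $\mathcal M_k$, so Lemma 1(a) gives

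$$\big(\sqrt{(1+B)/2}-1\big)\sqrt\rho\le C\delta+2\sqrt{\rho\log(e/\rho)/k}.$$

Hence $\rho\le C_B\delta^2$ or $\log(e/\rho)\ge k/C_B$. Within the slab, only these samples are down-weighted. By (S.1), this changes the integral of $f$ by at most $C(\delta^2+\sqrt\rho)$. Lemma 1(b) completes the proof, after enlarging $C_B$.

(b) The gradient of the objective (2) at $M$ is $nG$. By optimality, $M$ maximizes $\langle\cdot,G\rangle$ over $\mathcal M_k$. So $\langle M,G\rangle$ is the average of the top $k$ eigenvalues of $G$, padded with zeros if $k>p$. Every sample of positive weight has $\tilde z^\top M\tilde z\le B$. Therefore $\|G\|\le k\langle M,G\rangle\le kB|\nu|$.

(c) The same description of $\langle M,G\rangle$ gives $u^\top Gu\le\langle M,G\rangle+\|G\|\|\Pi_Vu\|^2$. Put $a=P[1_W]$. The coordinates orthogonal to $w$ and $v$ are independent standard normals under $P$, so

$$P[1_W\tilde z\tilde z^\top]=a(I_p-ww^\top)+hvv^\top.$$

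By (a), $\nu_0[\tilde z\tilde z^\top]$ is within $\xi$ of this matrix in operator norm. Thus

$$\langle M,G\rangle\le a+|h|/k+\xi+B|\mu|,\qquad u^\top Gu\ge a+h\langle u,v\rangle^2-\xi+\mu[\langle u,z\rangle^2].$$

Combining the three inequalities proves (c). ∎

## C Proof of Lemma 2

Choose the absolute constant $C_0$ so that $\xi\le C(\delta+r^2)$. Put $t=\langle w,z\rangle$ and $b=\beta-\langle w,\beta\rangle w$. Then $\|b\|\le r$ and $0\le1-\langle w,\beta\rangle\le r^2/2$. Taylor's theorem gives

$$\theta(\langle\beta,z\rangle)=\theta(t)+\theta'(t)\langle b,z\rangle+O\big(r^2|t|+\langle b,z\rangle^2\big).$$

Under the Gaussian law, $t$ and $\tilde z$ are independent. So for every unit $u\perp w$, up to errors $O(r^2)$,

$$P[1_W]\approx P[1_W\langle u,z\rangle^2]\approx a_W,$$
$$P[1_W\langle u,z\rangle]\approx d_W\langle u,b\rangle,\qquad P[1_W\operatorname{sign}\langle u,z\rangle]\approx\sqrt{2/\pi}\,d_W\langle u,b\rangle.\tag{S.3}$$

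In particular $h=O(r^2)$. Let $\xi'=C(\delta+r^2)$ with $C$ large, and let $\epsilon_W=|\mu|$ be the outlier mass that survives in slab $W$.

*Step 1: the error is controlled by $\epsilon_W$.* For a unit $u$ orthogonal to $w$ and $V$, Lemma S.1(c) gives $\mu[\langle u,z\rangle^2]\le3\epsilon_W+\xi'$. By Cauchy–Schwarz, $|\mu[\langle u,z\rangle]|\le2\epsilon_W+\xi'$. There are finitely many slabs and each $d_W$ is positive. So Lemma S.1(a) and (S.3) give

$$\|b_1-\Pi_{V^\perp}b\|\le C(\epsilon_W+\xi').$$

Signs are bounded by $1$, so $\Pi_Vb$ has objective value at most $\epsilon_W+\xi'$ in the linear program. Hence $|\langle u,b_2-\Pi_Vb\rangle|\le C(\epsilon_W+\xi')$ on the net, and $\|b_2-\Pi_Vb\|$ is at most twice this bound. Also $\|w+b-\beta\|\le r^2/2$, and normalizing at most doubles the distance to $\beta$. The output therefore has error at most $C(\epsilon_W+\xi')$.

*Step 2: some slab is almost clean.* Let $J$ attain the minimum defining $m$. Its closure contains three consecutive grid intervals. Let $W^*$ be the middle one.

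An outlier with $t\in W^*$ and margin outside $J$ has $|\langle\beta-w,z\rangle|\ge1/(4L)$. If $r_0\le1/(2L)$, it follows that $|\langle b,z\rangle|\ge1/(8L)$. By Markov's inequality and Lemma S.1(b),

$$\epsilon_{W^*}\le m+64L^2\,b^\top Gb\le m+192L^2r^2k\,(1+\epsilon_{W^*}).$$

For small $r_0$ we have $192L^2r^2k\le1/2$. Therefore $\epsilon_{W^*}\le2m+Cr^2\log(1/r)$.

*Step 3: the chosen slab is nearly as clean.* By Lemma S.1(a) and (S.3), $|\nu|-a_W$ is within $\xi'$ of $\epsilon_W$ for each $W$. So the chosen slab has $\epsilon_W\le\epsilon_{W^*}+2\xi'$. The error is thus at most $C(m+\delta)+Cr^2\log(1/r)$. The last term is at most $r/4$ for small $r_0$. ∎

## D Proof of Lemma 3

We have $P[z]=\eta\beta$. For $w\ne0$, the function $z\operatorname{sign}\langle w,z\rangle$ is even, so its mean under $P$ is $\sqrt{2/\pi}\,w/\|w\|$. By Lemma S.1(a),

$$\big\|F(w)-\eta\beta-\mu[(1-\operatorname{sign}\langle w,z\rangle)z]\big\|\le2\xi.$$

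For every $z$,

$$(1-\operatorname{sign}\langle w,z\rangle)\langle z,\beta-w\rangle\ge-2(-\langle\beta,z\rangle)_+.$$

The right side vanishes on agreeing outliers. By Cauchy–Schwarz and Lemma S.1(b), every $w$ in the unit ball satisfies

$$\langle F(w),\beta-w\rangle\ge\eta(1-\langle\beta,w\rangle)-4\xi-2\sqrt{3k\lambda_-(1+\lambda)}.$$

The same two facts give $\|F(w)\|\le H:=1+2\sqrt{3k}(1+\lambda)$.

Take $N$ steps of size $\gamma=1/(H\sqrt N)$. The iterates $u_i$ satisfy

$$\|u_{i+1}-\beta\|^2\le\|u_i-\beta\|^2-2\gamma\langle F(u_i),\beta-u_i\rangle+\gamma^2H^2.$$

Summing over $0\le i<N$ shows that their average $\bar u$ satisfies

$$\eta(1-\langle\beta,\bar u\rangle)\le H/\sqrt N+4\xi+2\sqrt{3kc_1}.$$

Choose $k$ large, then $c_1$ small, and let $N$ be a large multiple of $H^2$, so that the right side is at most $\eta r_1^2/2$. We may assume $r_1<1$. Since $\|\bar u\|\le1$, normalizing only increases the positive quantity $\langle\beta,\bar u\rangle$. ∎

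## E Proof of Lemma 4

Take $B=1+\kappa/2$ and $c_2<\min(\kappa/2,1/5)$. Then $\lambda\le\eta-\kappa/2<1$, $|\nu|\le2$ and $\|G\|\le6k$.

For a call to Filter at $w$, put $s=\langle v,z\rangle$ and $\omega=\|\Pi_{E(w)}v\|$. Since $\nu[\tilde z]\in E(w)$,

$$|\nu[s]|\le\omega\|\nu[\tilde z]\|\le\omega\sqrt{|\nu|\,\|G\|}\le4\sqrt k\,\omega.$$

Combine this with Lemma S.1(a), and with Lemma S.1(c) at $u=v$. For every $A\ge0$ we obtain

$$\mu[s^2+As-B]+P[1_W(s^2+As-1)]\le\frac2k+(2+A)\xi+6k\omega^2+4A\sqrt k\,\omega.\tag{S.4}$$

Suppose the left side is at least a positive constant, for a bounded $A$, with both bounds independent of $k$. Taking $k$ large and $\delta$ small then bounds $\omega$ below by a positive constant. We verify this in two cases.

*The first round.* Here $w=0$, $W=\mathbb R$ and $v=\beta$. Take $A=2$. Since $s^2+2s-B\ge-(1+B)$, the left side of (S.4) is at least

$$2\eta-(2+\kappa/2)\lambda\ge\kappa/2.$$

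So a net of constant mesh in $E(0)$ contains a vector at angle at most $\alpha_0$ from $\beta$. The constant $\alpha_0<\pi/2$ depends only on $\theta$ and $\kappa$. We may assume $r_1<\alpha_0$.

*Later rounds.* Let $\beta=w\cos\alpha+v\sin\alpha$ with $\alpha\in[r_1,\alpha_0]$, and put $t=\langle w,z\rangle$. Take $T\ge3\tan\alpha_0$, $D=T\cot\alpha\ge3$ and $A=D-1$.

An opposing outlier with $t\in[T,T+1]$ has $s<-D$. Hence $s^2+As-B=|s|(|s|-A)-B\ge D-B\ge0$. Only agreeing outliers can contribute negatively, so

$$\mu[s^2+As-B]\ge-\lambda_+(A^2/4+B).\tag{S.5}$$

For the authentic part, Gaussian integration by parts in $s$ gives

$$P[1_W(s^2+As-1)]=\sin\alpha\ \mathbb E\big[1_W(t)\,\theta'(t\cos\alpha+s\sin\alpha)\,(s+A)\big],\tag{S.6}$$

where $t,s$ on the right are independent standard normals.

Fix $t\in W$ and put $\tau=t\cot\alpha$, $q=s+\tau$ and $Q=1+\cot r_1$. Then $s+A\ge q-Q$. With $\phi$ the normal density, the conditional expectation in (S.6) is at least

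$$e^{-\tau^2/2}\int(q-Q)\,\theta'(q\sin\alpha)\,e^{\tau q}\phi(q)\,dq\ \ge\ e^{-\tau^2/2}\big(ce^{(Q+1)\tau}-Ce^{Q\tau}\big).$$

The positive term comes from $q\in[Q+1,Q+2]$, using $\min_{[0,Q+2]}\theta'>0$. The negative term bounds the range $q<Q$. The constants $c,C$ depend only on $\theta$ and $r_1$.

Since $\tau\ge T\cot\alpha_0$, a large constant $T$ makes (S.6) positive for all $\alpha\in[r_1,\alpha_0]$. By continuity it is at least some $2\zeta>0$. For small $c_2$, (S.5) is at least $-\zeta$. So, with a new constant $k$, (S.4) gives $\omega\ge\omega_1>0$.

The angle $\alpha'$ between $\beta$ and $E(w)$ satisfies $\sin\alpha'=\sin\alpha\sqrt{1-\omega^2}$. Hence $\alpha-\alpha'\ge\frac12\omega_1^2\sin r_1$. With nets of half this angular mesh, each round lowers the best angle in the list by a constant, until that angle is at most $r_1$. Finally, $\dim E(w)\le k+2$, so the list has constant size. ∎

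## F Proof of Lemma 5

For a unit $w$, define

$$\Gamma_\pm(w)=(P_w-P)[f^\pm_{w,\beta}]=\mathbb E_{z\sim\mathcal N(0,I_p)}\big[(\theta(\langle w,z\rangle)-\theta(\langle\beta,z\rangle))\,f^\pm_{w,\beta}(z)\big].$$

These are continuous functions of the angle between $w$ and $\beta$, and do not depend on $p$. The integrand is positive wherever $f^\pm_{w,\beta}>0$. Consequently:

- $\Gamma_-(w)>0$ for $w\ne\beta$, because $f^-_{w,\beta}(-\beta)>0$.
- $\Gamma_+(w)>0$ for $w\ne\pm\beta$, because $w-\beta$ and $\beta$ are then linearly independent.
- $\Gamma_-(-\beta)\to\mathbb E[2|\theta(g)|1\{g<0\}]=\lambda^*$ as $K\to\infty$.

Fix $K$ with $\Gamma_-(-\beta)>\lambda^*-\kappa$. By compactness there is $\zeta>0$ such that, whenever $\|w-\beta\|\ge r_0$,

$$\Gamma_-(w)\ge4\zeta\qquad\text{and}\qquad\max\{\Gamma_+(w),\ \Gamma_-(w)-(\lambda^*-\kappa)\}\ge4\zeta.$$

Take $c_3\le\zeta$. Use the first inequality if $\lambda_-\le\zeta$, and the second if $\lambda_+\le\zeta$. In both cases $\max_\pm(\Gamma_\pm(w)-\lambda_\pm)\ge3\zeta$.

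Each $f^\pm_{w,u}$ is an average of indicators of intersections of two halfspaces, so Lemma S.1(a) applies to it. Also $\mu[f^\pm_{w,\beta}]\le\lambda_\pm$.

Let $u_0\in\mathcal L$ be within $r_1$ of $\beta$. We have $|f^\pm_{w,u_0}-f^\pm_{w,\beta}|\le K|\langle u_0-\beta,z\rangle|$. By Lemma S.1(b) and $|\nu|\le2$, the integral of this bound under $P_w+\nu$ is at most $5K\sqrt k\,r_1$. Therefore every $w\in\mathcal L$ with $\|w-\beta\|\ge r_0$ has

$$\operatorname{score}(w)\ge3\zeta-\xi-5K\sqrt k\,r_1.$$

On the other hand, $\mu$ is nonnegative and $\mathrm{TV}(P_{u_0},P)\le Cr_1$, so $\operatorname{score}(u_0)\le\xi+Cr_1$. Choose $k$ and $c_3$ so that $\xi\le\zeta/2$, and then choose $r_1$ small. Every such $w$ then scores higher than $u_0$. ∎

## G Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Take $r_0$ from Lemma 2, then $r_1,c_3$ from Lemma 5, then $c_1,c_2$ from Lemmas 3 and 4. Choose $c\le c_3^2$ with $c(1+2/c_2)\le c_1$. We may assume that $\delta$ is below all the required constants, since otherwise the bound is trivial for large $C$. We work on the event of Lemma 1.

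There are two cases.

- If $\lambda_+\le c_2$, then $\lambda<0.8+0.2=1$, and Expand lists a vector within $r_1$ of $\beta$.
- If $\lambda_+>c_2$, then $\lambda_-(1+\lambda)\le2\lambda_-+\lambda_+\lambda_-\le c_1$, and Ascend returns such a vector.

Moreover $\min(\lambda_+,\lambda_-)\le\sqrt c\le c_3$, so Lemma 5 applies whenever Select is called. Hence $\|w_0-\beta\|\le r_0$.

Let $\Delta=C(m+\delta)$ be the term in Lemma 2. Suppose $\|w_j-\beta\|\le r_j$ and $r_j\ge4\Delta$. Then $w'$ is within $r_j/2=r_{j+1}$ of $\beta$. It is also within $2r_j$ of $w_j$, so it is accepted.

If $r_j\ge4\Delta$ throughout, the final error is at most $1/n\le\delta$. Otherwise, let $j$ be the first index with $r_j<4\Delta$. The remaining moves have total length at most $4r_j$, so the final error is at most $5r_j\le20\Delta$. ∎

*Corollary 1.* For a unit $w$, the excess risk is

$$\tfrac12\mathbb E\big[|\theta(\langle\beta,x\rangle)|\,(1-\operatorname{sign}\langle\beta,x\rangle\operatorname{sign}\langle w,x\rangle)\big].$$

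Since $|\theta(t)|\le\|\theta'\|_\infty|t|$, this is at most $\frac12\|\theta'\|_\infty\sqrt{2/\pi}\,(1-\langle w,\beta\rangle)\le C\|w-\beta\|^2$. ∎

## H Proofs of Theorems 2 and 4 and Remark 2

*Upper bound in Theorem 2(a).* Run Select with $\mathcal L=S^{p-1}$, giving every sample weight $1/n$. The proof of Lemma 5 applies with $u_0=\beta$, and with Lemma 1(b) in place of Lemma S.1(a). The hypothesis $\lambda\le1$ is not needed, since it served only to replace $u_0$ by $\beta$.

So the output is within $r_0$ of $\beta$ whenever $\min(\lambda_+,\lambda_-)$ and $\delta$ are below a constant. Otherwise the claimed bound is trivial. The loop of Algorithm 1 then gives error $C(m+\delta)$. The estimator does not depend on $\ell$, so integrating over $\ell$ bounds its expected error.

*A coupling.* Given $\beta\ne\beta'$, draw $n$ independent pairs $(z_i,z_i')$ from a maximal coupling of $P_\beta$ and $P_{\beta'}$, with independent fair labels shared within each pair. The number $N_0$ of unequal pairs is binomial with success probability $\mathrm{TV}(P_\beta,P_{\beta'})$.

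Under $\beta$, the adversary adds the points $z_i'$ from the unequal pairs. These lie where the density of $P_{\beta'}$ exceeds that of $P_\beta$. Under $\beta'$, it adds the corresponding $z_i$. The two data sets coincide.

Suppose both additions are allowed whenever $N_0\le an$, and let the adversary add nothing otherwise. The triangle inequality gives

$$\mathcal R\ge\tfrac12\|\beta-\beta'\|\ \mathbb P\{N_0\le an\}.\tag{S.7}$$

*Lower bound in Theorem 2(a).* We have $\mathrm{TV}(P_\beta,P_{\beta'})\le C\|\beta-\beta'\|$. Take $a=\min(a_+,a_-)$ and $\|\beta-\beta'\|=ca$ with $c$ small. Markov's inequality and (S.7) give $\mathcal R\ge ca/4$.

For the sampling term, add no outliers. Since $1+\theta\ge0$, we have $\theta'^2\le2\|\theta''\|_\infty(1+\theta)$. So $\sqrt{1+\theta}$ is Lipschitz, and the squared Hellinger distance between $P_\beta$ and $P_{\beta'}$ is at most $C\|\beta-\beta'\|^2$.

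Consider the parameters $(\sqrt{1-(p-1)\gamma^2},\pm\gamma,\dots,\pm\gamma)$ with $\gamma=c/\sqrt{n+p}$. Neighboring parameters give $n$-sample laws within total variation $1/2$. By Assouad's lemma, any estimator gets at least $(p-1)/4$ signs wrong on average. An estimate with $j$ wrong signs has error at least $\gamma\sqrt j\ge\gamma j/\sqrt{p-1}$. Hence $\mathcal R\ge\gamma\sqrt{p-1}/4$.

*Theorem 2(b).* Take $\beta'=-\beta$. The total variation distance is $\lambda^*$, and all added points are opposing. Apply Hoeffding's inequality in (S.7) with $a=a_-$.

*Theorem 4.* Let $\beta,\beta'$ form an angle $\alpha<\pi a_-$. For the sign link, the total variation distance is $\alpha/\pi$. The points added under $\beta$ satisfy $\langle\beta,z\rangle<0<\langle\beta',z\rangle$, so they are opposing, and symmetrically under $\beta'$. Thus (S.7) gives $\liminf\mathcal R\ge\sin(\alpha/2)$. Let $\alpha\uparrow\pi a_-$.

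*Remark 2.* Under $\beta$, let the design have density $c_\theta/(1+|\theta(\langle\beta,x\rangle)|)$ relative to the Gaussian law, where $c_\theta\in[1,2]$ normalizes. The relative density of $z$ then equals $c_\theta$ where $\langle\beta,z\rangle\ge0$, and is smaller elsewhere. So the coupling adds only opposing points. The total variation distance is still $O(\|\beta-\beta'\|)$, and (S.7) gives the claim. ∎

## I Proof of Theorem 3

*The outliers.* Give the agreeing outliers margins uniform on $[0,a]$, with $a>0$ small. We want all outliers together, as a measure of mass $\lambda$, to have first moment $-\eta$ and second moment $\lambda$. The opposing margins must then have mean $-m_1$ and second moment $m_2$, where

$$m_1=\frac{\eta+\lambda_+a/2}{\lambda_-},\qquad m_2=\frac{\lambda-\lambda_+a^2/3}{\lambda_-}.$$

Since $\lambda_-\lambda>\eta^2$, we have $m_2>m_1^2$ for small $a$. A two-point law with mean $-m_1$ and larger atom $-m_1/2$ can have any positive variance. Convolving a suitable one with a narrow centered uniform law gives a bounded, compactly supported density on $(-\infty,0)$ with the required moments.

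Let the outliers be standard Gaussian on $\beta^\perp$, with independent fair labels. Queries about $(x,y)$ then reduce to queries about $z$. The contaminated law of $z$ has density $1+\psi(\langle\beta,z\rangle)$ relative to the Gaussian law, where $\psi$ is bounded and orthogonal to $1,g,g^2$. Expanding $\psi$ in Hermite polynomials gives, for Gaussian $z$,

$$\big|\mathbb E\,\psi(\langle\beta,z\rangle)\psi(\langle\beta',z\rangle)\big|\le C|\langle\beta,\beta'\rangle|^3.$$

In this section $C$ may depend on $\lambda_\pm$.

*The queries.* By Hoeffding's inequality for random sign vectors, there are $N=\lfloor\exp(p^{2\varepsilon}/5)\rfloor$ unit vectors with pairwise inner products at most $p^{-1/2+\varepsilon}$ in absolute value. Draw $\beta$ uniformly from them.

Suppose the mean of a query differs from its Gaussian mean by more than $\tau=p^{-3/4+2\varepsilon}$ for $j$ of these vectors. Apply Cauchy–Schwarz to the query and the signed sum of the corresponding functions $\psi(\langle\beta,\cdot\rangle)$. This gives

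$$j^2\tau^2\le Cj+Cj^2p^{-3/2+3\varepsilon},$$

so $j\le2C/\tau^2$ for large $p$.

Fix the algorithm's randomness and answer each query with its Gaussian mean. These answers are valid for all but $2C\tau^{-2}\exp(p^\varepsilon)=o(N)$ of the vectors, and they lead to a single output $\hat\beta$.

Let $u$ be a unit vector whose span contains $\hat\beta$. Then $\|\hat\beta-\beta\|\ge1-\langle u,\beta\rangle^2$. Bounding the norm of the Gram matrix by its row sums shows that the average of $\langle u,\beta\rangle^2$ is at most $1/N+p^{-1/2+\varepsilon}$. The expected error is therefore at least $1-o(1)$. ∎
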